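# Projection and Learning Power in Hypothesis Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain and Suraj proved that a hypothesis space for the r.e. languages is limiting-acceptable exactly when it loses no power for learning in the limit and has a limiting-computable instance of the control structure **proj**. They also proved that neither condition implies the other. Given here is a short, self-contained proof of this whole theorem. Its hardest part is witnessed by the system that lists $N$ once and then all the sets $W_e-\{n\}$. Their companion theorem for one-shot learning turns out to contain one false implication. We give a counterexample, prove the other assertions of that theorem, and restore the characterization by slightly changing **proj**.

*Keywords:* Inductive Inference, R.E. Languages, Numberings, Control Structures.

## 1 Introduction

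A hypothesis space may name every r.e. language and still be a poor one for learning. [CJS02] asks which control structures a space $V$ needs if it is to serve learners as well as the standard space $W$ of Turing machines does. Its main result on learning in the limit, Theorem 40, states that

$$V\text{ is limiting-acceptable}\ \Leftrightarrow\ [\mathbf{TxtEx}_V=\mathbf{TxtEx}\ \wedge\ V\models\text{lim-}\mathbf{proj}],$$

and that the two clauses on the right are independent.

Most of the work in [CJS02] goes into finding a $V$ that has full learning power and is not limiting-acceptable. The argument (items 42–53 there) passes through order independent learners, minimal-index learning, an effective Friedberg construction, direct sums, and an adaptation of [Kum89]. We replace all of this by the definition

$$V_0=N,\qquad V_{\langle e,n\rangle+1}=W_e-\{n\}.$$

Since $N$ has just one index, a limiting translation into $V$ would decide in the limit whether $W_e=N$, which is impossible. A learner has an easier job. Within a learnable class, a finite set singles out $N$, and for any other language a missing number $n$ can be found in the limit.

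The closest later work we know is by Jain and Stephan. [JS08] studies learning in Friedberg numberings. [JS10] calls a space *optimal* if it has full learning power, and identifies the *effectively* optimal spaces for $\mathbf{TxtEx}$ with the limiting-acceptable ones. As we recall, [JS10] also separates these two notions, and uses Kolmogorov complexity relative to the halting problem in its constructions. We further recall from it the "nearly acceptable" system that lists $\emptyset$ and the sets $W_e\cup\{n\}$. Our system is the mirror image of that one. We know of no earlier use of it for this purpose, but our account of [JS10] beyond its abstract is from memory.

Section 2 contains the definitions and two standard lemmas. Section 3 proves Theorem 40 of [CJS02] in full. Both independence examples are given by explicit formulas, and both rest on the same fact about the condition $W_e=N$. No stage construction or enumeration of learners is needed. The only outside results used are the S-m-n and recursion theorems [Rog67].

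Section 4 treats the one-shot companion, Theorem 39 of [CJS02], which needs a correction because of the empty language. Section 5 concludes.

## 2 Notations and Definitions

We keep the terminology of [CJS02]. $N$ is the set of natural numbers, and $[0,n]=\{0,\ldots,n\}$. We fix any computable bijection $\langle\cdot,\cdot\rangle:N\times N\to N$ and iterate it to code triples. $W_e$ is the set recognized by Turing machine $e$. Its standard finite approximations $W_{e,s}$ are computable from $e$ and $s$, increase with $s$, and have union $W_e$. Sets $L_0,L_1,\ldots$ are *uniformly r.e.* iff $\{\langle i,x\rangle\mid x\in L_i\}$ is r.e. By the S-m-n theorem, this means that a $W$-index for $L_i$ is computable from $i$.

A total function $g$ is *limiting-computable* iff it has a computable approximation $g(x,s)$ that, for each $x$, equals $g(x)$ for all large $s$. Such functions are closed under composition, since $f(g(x,s),s)$ approximates $f(g(x))$.

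**Lemma 1** (see [Rog67]) The characteristic function of $\{e\mid W_e=N\}$ is not limiting-computable.

PROOF. Suppose $g(\cdot,\cdot)$ is a computable approximation to it. The recursion theorem gives an $e$ with $W_e=\{x\mid(\exists s\ge x)[g(e,s)=0]\}$. If $\lim_s g(e,s)=0$, then $W_e=N$. If the limit is $1$, then $W_e$ is finite. Either way the limit is wrong. ∎

### 2.1 Recognizing Systems

**Definition 2**

(a) A *computable recognizing system* (*c.r.s.*) $V$ is a uniformly r.e. sequence $V_0,V_1,\ldots$ in which every r.e. set occurs.

(b) A total function $t$ *translates* a c.r.s. $U$ into $V$ iff $V_{t(p)}=U_p$ for all $p$.

(c) A c.r.s. is *acceptable* (*limiting-acceptable*) iff every c.r.s. has a computable (limiting-computable) translation into it.

Every c.r.s. translates computably into $W$, so in (c) it is enough to translate $W$.

### 2.2 Learning Criteria

A *text* for $L$ is an infinite sequence of numbers and pause symbols $\#$ in which the numbers that occur are exactly the members of $L$. A finite sequence $\sigma$ has length $|\sigma|$, and $\mathrm{content}(\sigma)$ is the set of numbers in it. A *learner* is a computable map from finite sequences to $N\cup\{?\}$. We run it on the successive initial segments of a text.

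**Definition 3** Suppose $V$ is a c.r.s.

(a) A learner $\mathbf{TxtEx}_V$*-identifies* a class $\mathcal L$ iff, on each text for each $L\in\mathcal L$, its outputs converge to some $p$ with $V_p=L$.

(b) It $\mathbf{TxtFin}_V$*-identifies* $\mathcal L$ iff, on each such text, it outputs ? finitely many times and thereafter always the same $p$, where $V_p=L$.

(c) $\mathbf{TxtEx}_V$ and $\mathbf{TxtFin}_V$ are the collections of classes so identifiable. The subscript $W$ is omitted.

Clearly $\mathbf{TxtFin}_V\subseteq\mathbf{TxtEx}_V$. Translating conjectures into $W$ shows that $\mathbf{TxtEx}_V\subseteq\mathbf{TxtEx}$ and $\mathbf{TxtFin}_V\subseteq\mathbf{TxtFin}$. For learning in the limit we always replace the output ? by $0$.

**Lemma 4** Suppose $L_0,L_1,\ldots$ are uniformly r.e. and $\{L_i\mid i\in N\}\in\mathbf{TxtEx}_V$. Then some limiting-computable $g$ satisfies $V_{g(i)}=L_i$ for all $i$. If the class is in $\mathbf{TxtFin}_V$, then $g$ can be taken computable.

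PROOF. Run the learner on a text for $L_i$ computed uniformly from $i$, and let $g(i)$ be its final conjecture. In the one-shot case this is the first number it outputs. ∎

### 2.3 The Projection Control Structure

**Definition 5** Let $\mathrm{Proj}(L)=\{x\mid(\exists y)[\langle x,y\rangle\in L]\}$. An *instance of* **proj** *in* $V$ is a total $f$ with $V_{f(p)}=\mathrm{Proj}(V_p)$ for all $p$. We write $V\models\mathbf{proj}$ if some instance is computable, and $V\models\text{lim-}\mathbf{proj}$ if some instance is limiting-computable.

$\mathrm{Proj}^k$ denotes the $k$-fold iterate of $\mathrm{Proj}$, with $\mathrm{Proj}^0(L)=L$.

## 3 A Characterization of Limiting-Acceptability

**Theorem 6** ([CJS02, Theorem 40]) For every c.r.s. $V$,

$$V\text{ is limiting-acceptable}\ \Leftrightarrow\ [\mathbf{TxtEx}_V=\mathbf{TxtEx}\ \wedge\ V\models\text{lim-}\mathbf{proj}].$$

Moreover, neither clause on the right implies the other.

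We begin with the equivalence. Independence will come from Theorems 7 and 8. The idea of tagging a language and projecting the tag away is from [CJS02]. There the tag names a learner, but the language's own index will do.

PROOF OF THE EQUIVALENCE. ($\Rightarrow$): Let $t$ be a limiting-computable translation of $W$ into $V$. If $M$ $\mathbf{TxtEx}$-identifies $\mathcal L$, then $\sigma\mapsto t(M(\sigma),|\sigma|)$ $\mathbf{TxtEx}_V$-identifies $\mathcal L$. Next, take a computable $r$ with $W_{r(p)}=\mathrm{Proj}(V_p)$. Then $t\circ r$ is a limiting-computable instance of **proj** in $V$.

($\Leftarrow$): Let $S_e=\{\langle x,e\rangle\mid x\in W_e\}$. The class $\{S_e\mid e\in N\}$ is in $\mathbf{TxtEx}$: conjecture $\emptyset$ until some $\langle x,e\rangle$ appears, and from then on a $W$-index for $S_e$ computed from $e$. So the class is in $\mathbf{TxtEx}_V$, and Lemma 4 gives a limiting-computable $g$ with $V_{g(e)}=S_e$. Let $f$ be a limiting-computable instance of **proj** in $V$. Since $\mathrm{Proj}(S_e)=W_e$, the function $f\circ g$ translates $W$ into $V$. ∎

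For the next theorem we keep two ideas of [CJS02]: closing a system under projection, and using the columns of $N\times N$ as the unlearnable class. In place of their diagonalization against learners, we make every index of an infinite set carry information about which $W_j$ equal $N$.

**Theorem 7** There is a c.r.s. $V$ with $V\models\mathbf{proj}$ and $\mathbf{TxtFin}\not\subseteq\mathbf{TxtEx}_V$.

PROOF. Say that $d$ *settles* $e$ iff

$$(\forall j\le e)\big[\,[0,d]\subseteq W_j\ \Rightarrow\ W_j=N\,\big].$$

Each $e$ is settled by all large enough $d$. Define

$$U_{e,d}=\big\{x\in W_e\ \big|\ (\forall j\le e)\big[\,[0,d]\subseteq W_{j,x}\Rightarrow[0,x]\subseteq W_j\,\big]\big\},\qquad V_{\langle e,d,k\rangle}=\mathrm{Proj}^k(U_{e,d}).$$

These sets are uniformly r.e., since the quantifier is bounded, the premise is decidable, and the conclusion is r.e.

If $d$ settles $e$, then $U_{e,d}=W_e$. Otherwise $[0,d]\subseteq W_j\ne N$ for some $j\le e$. For that $j$ and all large $x$, the premise is true and the conclusion false, so $U_{e,d}$ is finite.

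Thus $V$ is a c.r.s., and $\langle e,d,k\rangle\mapsto\langle e,d,k+1\rangle$ is a computable instance of **proj**.

Let $C_i=\{\langle i,y\rangle\mid y\in N\}$. The class $\{C_i\mid i\in N\}$ is in $\mathbf{TxtFin}$, because any one element reveals $i$. Suppose it is in $\mathbf{TxtEx}_V$. Lemma 4 gives a limiting-computable map $i\mapsto\langle e_i,d_i,k_i\rangle$ with $V_{\langle e_i,d_i,k_i\rangle}=C_i$.

Finite sets have finite projections, so $U_{e_i,d_i}$ is infinite. Hence $d_i$ settles $e_i$, and $C_i=\mathrm{Proj}^{k_i}(W_{e_i})$. As $\mathrm{Proj}(C_i)$ is finite, $C_i$ is the last infinite term of the sequence

$$W_{e_i},\ \mathrm{Proj}(W_{e_i}),\ \mathrm{Proj}^2(W_{e_i}),\ \ldots$$

So $e_i$ determines $i$, that is, the $e_i$ are pairwise distinct.

Consequently, for each $j$, one of $e_0,\ldots,e_j$ is at least $j$. Setting $b(j)=\max\{d_0,\ldots,d_j\}$, we get

$$W_j=N\ \Leftrightarrow\ [0,b(j)]\subseteq W_j.$$

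Since $b$ is limiting-computable, the test $[0,b(j,s)]\subseteq W_{j,s}$ decides in the limit whether $W_j=N$. This contradicts Lemma 1. ∎

**Theorem 8** There is a c.r.s. $V$ that is not limiting-acceptable and has $\mathbf{TxtEx}_V=\mathbf{TxtEx}$.

PROOF. Let $V_0=N$ and $V_{\langle e,n\rangle+1}=W_e-\{n\}$. We use only that these sets are uniformly r.e. and satisfy

$$V_p=N\Leftrightarrow p=0,\qquad\qquad n\notin W_e\Rightarrow V_{\langle e,n\rangle+1}=W_e.\tag{1}$$

By (1), $V$ is a c.r.s. Any translation $t$ of $W$ into $V$ satisfies $W_e=N\Leftrightarrow t(e)=0$, so by Lemma 1 it is not limiting-computable.

Now let $M$ $\mathbf{TxtEx}$-identify $\mathcal L$. We claim that, *if $N\in\mathcal L$, then some finite set $D$ is contained in no other member of $\mathcal L$.* This is the tell-tale property of [Ang80], and we prove it by the locking argument of [BB75].

There is a finite sequence $\tau$ such that $M$ outputs $M(\tau)$ on all extensions of $\tau$. Otherwise we could alternately force a mind change and append the next of $0,1,2,\ldots$, obtaining a text for $N$ on which $M$ diverges. Let $D=\mathrm{content}(\tau)$. Every $L\in\mathcal L$ containing $D$ has a text beginning with $\tau$, and so equals $W_{M(\tau)}$. As $N$ is one such $L$, it is the only one. This proves the claim.

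Define a learner, with the truth value of $N\in\mathcal L$ and (if it is true) the set $D$ built in, by

$$M'(\sigma)=\begin{cases}0&\text{if }N\in\mathcal L\text{ and }D\subseteq\mathrm{content}(\sigma);\\ \langle M(\sigma),\ \min(N-\mathrm{content}(\sigma))\rangle+1&\text{otherwise.}\end{cases}$$

Consider a text for $L\in\mathcal L$. If $L=N$, then $M'$ converges to $0$. If $L\ne N$, the first case never applies, and $M'$ converges to $\langle e,n\rangle+1$ with $W_e=L$ and $n=\min(N-L)$. By (1), the limit is a $V$-index for $L$ in both cases. ∎

The system of Theorem 7 satisfies the second clause of Theorem 6 but not the first, since $\mathbf{TxtFin}\subseteq\mathbf{TxtEx}$. The system of Theorem 8 satisfies the first clause and, by the equivalence already proved, fails the second. ∎ (Theorem 6)

## 4 A Corrected Characterization of Acceptability

Theorem 39 of [CJS02] asserts that $V$ is acceptable iff $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ and $V\models\mathbf{proj}$, again with independent clauses. The equivalence is left there as a variant of the limiting case. However, the empty language cannot carry a tag, and a one-shot learner cannot use it as a provisional guess. In fact the implication from right to left is false.

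The system below, its non-acceptability, and its full one-shot learning power are what we recall from [JS10]. Our observation is that it also has **proj**.

**Theorem 9** There is a non-acceptable c.r.s. $V$ with $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ and $V\models\mathbf{proj}$.

PROOF. Let $V_0=\emptyset$ and $V_{\langle e,n\rangle+1}=W_e\cup\{n\}$. This is a c.r.s. A computable translation $t$ of $W$ into $V$ would satisfy $W_e=\emptyset\Leftrightarrow t(e)=0$, and so would solve the halting problem.

Take a computable $r$ with $W_{r(e)}=\mathrm{Proj}(W_e)$. Then

$$0\mapsto0,\qquad\langle e,\langle x,y\rangle\rangle+1\mapsto\langle r(e),x\rangle+1$$

is a computable instance of **proj** in $V$.

Let $M$ $\mathbf{TxtFin}$-identify $\mathcal L$. If $\emptyset\in\mathcal L$, then $M$ commits to $\emptyset$ on some finite sequence of pauses. Every language has a text beginning with that sequence, so $\mathcal L=\{\emptyset\}$ and the constant learner $0$ suffices. If $\emptyset\notin\mathcal L$, wait until $M$ has output a number $e$ and the text has shown a first number $n$. Then commit to $\langle e,n\rangle+1$. ∎

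The characterization is restored if projection may discard one marker column.

**Definition 10** The control structure $\mathbf{proj}^+$ is defined as in Definition 5, using the operator $\mathrm{Proj}^+(L)=\{x\mid(\exists y)[\langle x+1,y\rangle\in L]\}$.

Parts (a) and (d) below contain everything in Theorem 39 of [CJS02] except the false implication. Parts (b) and (c) are two replacements for that implication.

**Theorem 11** Let $V$ range over c.r.s.'s.

(a) If $V$ is acceptable, then $\mathbf{TxtFin}_V=\mathbf{TxtFin}$, $V\models\mathbf{proj}$ and $V\models\mathbf{proj}^+$.

(b) If $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ and $V\models\mathbf{proj}^+$, then $V$ is acceptable.

(c) If $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ and $V\models\mathbf{proj}$, then some partial computable function sends each $e$ with $W_e\neq\emptyset$ to a $V$-index for $W_e$.

(d) The clause $\mathbf{TxtFin}_V=\mathbf{TxtFin}$ is independent of $V\models\mathbf{proj}$, and also of $V\models\mathbf{proj}^+$.

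PROOF. (a) Apply a computable translation of $W$ into $V$ to a learner's conjecture, and to the $W$-indices for $\mathrm{Proj}(V_p)$ and $\mathrm{Proj}^+(V_p)$ computed from $p$.

(b) The sets $S_e^+=\{\langle0,e\rangle\}\cup\{\langle x+1,e\rangle\mid x\in W_e\}$ are nonempty, and any element reveals $e$. So they form a class in $\mathbf{TxtFin}$. Lemma 4 gives a computable $g$ with $V_{g(e)}=S_e^+$. Following $g$ by a computable instance of $\mathbf{proj}^+$ translates $W$ into $V$.

(c) The nonempty sets among the $S_e$ of Section 3 likewise form a class in $\mathbf{TxtFin}$. Given $e$, run a $\mathbf{TxtFin}_V$-learner for this class on a text for $S_e$ computed from $e$. Apply a computable instance of **proj** to the first number it outputs.

(d) The system of Theorem 7 has **proj**, and $\mathbf{TxtFin}_V\ne\mathbf{TxtFin}$. That proof used only that $\mathrm{Proj}$ acts effectively on r.e. indices and sends finite sets and columns to finite sets. It therefore applies to $\mathrm{Proj}^+$ as well.

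For the other direction, let

$$V_0=N,\qquad V_{\langle e,n\rangle+1}=\bigcup\{W_{e,s}\mid s\in N\ \wedge\ [0,n]\not\subseteq W_{e,s}\}.$$

These sets are uniformly r.e. The set $V_{\langle e,n\rangle+1}$ never contains $[0,n]$, and it equals $W_e$ whenever $[0,n]\not\subseteq W_e$. Hence (1) holds. By the proof of Theorem 8, together with Theorem 6, $V$ is a c.r.s. that is not limiting-acceptable and lacks even lim-**proj**.

It remains to show $\mathbf{TxtFin}_V=\mathbf{TxtFin}$, for then (b) shows that $V$ lacks $\mathbf{proj}^+$ too. Let $M$ $\mathbf{TxtFin}$-identify $\mathcal L$. If $\mathcal L\subseteq\{N\}$, use the constant learner $0$. Otherwise we find one interval $[0,n]$ contained in no member of $\mathcal L$. (We recall a similar observation in [JS10].)

Choose $L_0\in\mathcal L-\{N\}$, an initial segment $\tau$ of a text for $L_0$ on which $M$ outputs a number, and $n$ with $\mathrm{content}(\tau)\subseteq[0,n]\not\subseteq L_0$. A member of $\mathcal L$ containing $[0,n]$ would have a text beginning with $\tau$. It would then equal $W_{M(\tau)}=L_0$, which is impossible. So replacing $M$'s conjecture $e$ by $\langle e,n\rangle+1$ gives a $\mathbf{TxtFin}_V$-learner for $\mathcal L$. ∎

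## 5 Conclusions and Problems

Both halves of the independence in Theorem 6 come from Lemma 1. Theorem 8 also shows why full learning power is weaker than limiting-acceptability. A translation must recognize $N$ among all r.e. sets. A learner need only recognize it within one learnable class, and for that a finite set of advice suffices.

[CJS02] asks for sets of control structures whose presence is equivalent to $\mathbf{TxtEx}_V=\mathbf{TxtEx}$, or to $\mathbf{TxtFin}_V=\mathbf{TxtFin}$. We have not addressed that problem. The systems in Theorems 8 and 11(d) give explicit tests for any proposed answer.
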